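# An $O^*(2^{(m+n)/2})$ Algorithm for Bilinear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a deterministic algorithm that solves every instance of the 0-1 bilinear knapsack problem

$$(BK)\quad \begin{cases} \text{maximize} & \phi(x,y) = \sum_{i=1}^{m} c_i x_i + \sum_{j=1}^{n} d_j y_j + \sum_{i=1}^{m}\sum_{j=1}^{n} c_{ij} x_i y_j \\ \text{subject to} & \sum_{i=1}^{m} a_i x_i \leq a_0, \quad x\in\{0,1\}^m, \\ & \sum_{j=1}^{n} b_j y_j \leq b_0, \quad y\in\{0,1\}^n \end{cases}$$

in time $O^*(2^{(m+n)/2})$, essentially the square root of the number of 0-1 vectors $(x,y)$. The weights $a_i,b_j$ are positive integers, the capacities $a_0,b_0$ are nonnegative integers, and the profits $c_i,d_j,c_{ij}$ are integers of either sign. All are written in binary and may be arbitrarily large. The symbol $O^*$ hides a factor polynomial in the input length $L$. By symmetry we assume $1\le m\le n$.

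BK was introduced by Konno [11], whose main theorem (Theorem 9 there) states that a cutting plane algorithm reaches an optimum after finitely many steps. Its proof allows up to $2^m$ rounds, each of which solves NP-hard subproblems, and no running time is given.

The best earlier worst-case bounds known to us come from listing all $x$, as is done for the unconstrained problem [9], and solving a knapsack problem in $y$ for each. With an $O^*(2^{\gamma n})$ knapsack algorithm this takes time

$$O^*(2^{m+\gamma n}). \tag{1.1}$$

Horowitz and Sahni [4] obtain $\gamma=1/2$ deterministically. Randomized algorithms for subset sum have recently gone below this exponent [13, 17], and they carry over to knapsack by the reduction in [15]. The strongest, due to OpenAI [17], gives $\gamma=0.49$ for numbers of polynomial length.

Two other general tools do not directly improve (1.1) on arbitrary instances. The matrix multiplication method of Williams [19] has exponent at least $2(m+n)/3$ and needs small coefficients. The subexponential algorithms of Gaspers [3] for weighted quadratic objectives need sparse instances and small coefficients.

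| Method | Time, up to $O^*$ | Case $m=n$ |
|---|---|---|
| Enumeration with [4], deterministic | $2^{m+n/2}$ | $2^{1.5n}$ |
| Enumeration with [15, 17], randomized | $2^{m+0.49n}$ | $2^{1.49n}$ |
| Theorem 6 below, deterministic | $2^{(m+n)/2}$ | $2^{n}$ |

Our exponent is smaller than that of (1.1) exactly when $m>(1-2\gamma)n$. It gains a factor $2^{m/2}$ over the first row, and it improves on the second row when $m>n/50$. No gain over the second row is claimed for $m\le n/50$. In terms of $N=m+n$, the worst-case exponent falls from $0.745N$ to $0.5N$. For $m=n$, no knapsack algorithm with $\gamma>0$ would make (1.1) as good as our bound.

The algorithm has two stages. In Section 2, the feasible set of a knapsack constraint on $n$ variables is covered by polynomially many decision diagrams. In each of them, *the number of nodes times the number of solutions* is $O(n^2 2^n)$. In Section 3, a diagram for $x$ is paired with a diagram for $y$. We list the solutions of one and run a longest path computation in the other. The costs of the two ways of doing this multiply to $O^*(2^{m+n})$, so one of them is cheap enough.

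The passage from an inequality to a few equations is known [15], and so are diagrams of size $O^*(2^{n/2})$ for one constraint [4, 5]. The principle that an equation with many solutions has few subset sums appears in [2, 6, 16], which is the work closest in spirit to Section 2. The new ingredients are the product bound (Theorem 4) and its use for bilinear objectives.

Section 4 shows that the exponent is optimal among *pure dynamic programs*, which apply only addition and maximum to the profits. They need $2^{(m+n)/2-O(\sqrt n)}$ operations in the worst case. The Appendix treats several constraints on each side and derives an exact linear programming formulation.

## 2. Algorithm to Cover a Knapsack Set by Decision Diagrams

Write

$$X_0=\{x\in\{0,1\}^m \mid a\cdot x\le a_0\},\qquad Y_0=\{y\in\{0,1\}^n \mid b\cdot y\le b_0\}. \tag{2.1}$$

We describe the construction for $Y_0$. It applies equally to $X_0$.

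**Definition.** A *diagram* $D$ on $n$ variables is a directed multigraph whose nodes lie in layers $0,1,\dots,n$, with the following properties.

- Layer $0$ consists of one node, the source, and layer $n$ consists of one node, the sink.
- Every arc goes from a layer to the next and is labelled $0$ or $1$. At most one arc with each label leaves a node.
- Every node lies on a source-sink path.

The labels along a source-sink path spell a vector of $\{0,1\}^n$, and different paths spell different vectors. We write $S(D)$ for the set of these vectors and $|D|$ for the number of nodes. ||

The first step is a version of the scaling argument of [15], which we prove for completeness. Let $\ell$ be the least positive integer with $2^\ell>\max\{b_0,b_1,\dots,b_n\}$.

**Lemma 1.** One can write down in polynomial time $n(\ell+1)$ linear equations such that $Y_0$ is the union of their sets of 0-1 solutions.

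Proof: For $h=0,\dots,\ell$ put

$$\Delta_h(y)=\lfloor b_0/2^h\rfloor-\sum_{j=1}^n\lfloor b_j/2^h\rfloor\, y_j .$$

Then $\Delta_\ell(y)=0$, and $y\in Y_0$ if and only if $\Delta_0(y)\ge0$. Since $\lfloor b_j/2^{h}\rfloor-2\lfloor b_j/2^{h+1}\rfloor\in\{0,1\}$ for $j=0,\dots,n$, we have

$$2\Delta_{h+1}(y)-n\le\Delta_h(y)\le2\Delta_{h+1}(y)+1. \tag{2.2}$$

Take the equations

$$\Delta_0(y)=\rho\quad(0\le\rho<n),\qquad\qquad \Delta_h(y)=\rho\quad(0\le h<\ell,\ n\le\rho<2n). \tag{2.3}$$

By the left inequality of (2.2), $\Delta_h(y)\ge n$ implies $\Delta_0(y)\ge n$. Hence every 0-1 solution of one of these equations lies in $Y_0$.

Conversely, let $y\in Y_0$. If $\Delta_0(y)<n$, then $y$ solves an equation of the first kind. Otherwise let $h$ be the largest index with $\Delta_h(y)\ge n$. Then $h<\ell$ and $\Delta_{h+1}(y)\le n-1$, so $\Delta_h(y)\le2n-1$ by (2.2). Thus $y$ solves an equation of the second kind. ||

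Now fix one equation $w\cdot y=t$, and let $E$ be its set of 0-1 solutions. For $0\le k\le n$ and an integer $s$, let

$$p_k(s)=\Big|\Big\{(y_1,\dots,y_k)\in\{0,1\}^k \;\Big|\; \sum_{j\le k}w_jy_j=s\Big\}\Big|,$$

$$q_k(s)=\Big|\Big\{(y_{k+1},\dots,y_n)\in\{0,1\}^{n-k} \;\Big|\; \sum_{j>k}w_jy_j=t-s\Big\}\Big|.$$

We call

$$\nu(k,s)=p_k(s)\,q_k(s) \tag{2.4}$$

the *traffic* of $(k,s)$. It is the number of $y\in E$ whose $k$-th partial sum is $s$.

If $E\ne\emptyset$, let $G$ be the diagram whose layer $k$ consists of the pairs $(k,s)$ of positive traffic. For $e\in\{0,1\}$, it has an arc labelled $e$ from $(k-1,s)$ to $(k,s+ew_k)$ whenever both are nodes. Then $S(G)=E$, and the traffic of a node is the number of source-sink paths through it.

**Lemma 2.** In time $O^*(2^{n/2})$ one can decide whether $E$ is empty and, if it is not, construct $G$ with the traffic of all its nodes.

Proof: For $k\le n/2$, call $(k,s)$ a candidate if $p_k(s)>0$. For $k>n/2$, call it a candidate if $q_k(s)>0$. The candidates of layer $k$ are found by listing $2^{\min(k,n-k)}\le2^{n/2}$ partial vectors. Sort each layer, and join candidates by the rule that defines the arcs of $G$.

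Every node of $G$ is a candidate, and every path from $(0,0)$ to $(n,t)$ in the candidate graph spells a member of $E$. These paths therefore correspond exactly to $E$. A forward and a backward sweep count the paths from $(0,0)$ to each candidate and from each candidate to $(n,t)$. The product of the two counts is the traffic. Delete the candidates of traffic zero. ||

**Lemma 3.** For every $k$,

$$\sum_s\sqrt{\nu(k,s)}\le2^{n/2}. \tag{2.5}$$

Proof: We have $\sum_sp_k(s)=2^k$ and $\sum_sq_k(s)=2^{n-k}$. Apply the Cauchy-Schwarz inequality to $\sum_s\sqrt{p_k(s)}\sqrt{q_k(s)}$. ||

Inequality (2.5) has two consequences: there are few nodes of high traffic, and few solutions visit a node of low traffic. To use both, we classify the solutions by the least traffic on their paths.

**Procedure DC$(Y_0)$** (Diagram Cover)

Step 0. Form the equations (2.3) and let $\mathcal D=\emptyset$.

Step 1. For each equation that has a 0-1 solution, construct $G$ by Lemma 2 and carry out Steps 2 and 3 for $i=0,1,\dots,n$. When all equations are done, return $\mathcal D$.

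Step 2. In a fresh copy of $G$, delete the nodes of traffic less than $2^i$, and *mark* the remaining nodes of traffic less than $2^{i+1}$. Traffic always refers to the original $G$. If no source-sink path through a marked node remains, skip Step 3 for this $i$.

Step 3. Let $\mu(v)=1$ if $v$ is marked and $\mu(v)=0$ otherwise. Replace each remaining node $v$ by two nodes $(v,0)$ and $(v,1)$. Replace each arc $v\to v'$ by the arcs $(v,f)\to(v',\max\{f,\mu(v')\})$, $f=0,1$, with the same label. If $v_0$ and $v_n$ were the source and sink, take $(v_0,\mu(v_0))$ and $(v_n,1)$ as the new ones. Delete all nodes on no source-sink path, and add the resulting diagram to $\mathcal D$.

**Theorem 4.** DC$(Y_0)$ runs in time $O^*(2^{n/2})$. It returns a family $\mathcal D$ of at most $n(n+1)(\ell+1)$ diagrams with $Y_0=\bigcup_{D\in\mathcal D}S(D)$, and every $D\in\mathcal D$ satisfies

$$|D|\le2(n+1)2^{n/2},\qquad |D|\cdot|S(D)|\le3(n+1)^2\,2^n. \tag{2.6}$$

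Proof: Fix an equation with solution set $E\neq\emptyset$. For $y\in E$, let $\tau(y)$ be the least traffic of a node on the path of $y$ in $G$. Since $1\le\tau(y)\le2^n$, the sets

$$E_i=\{y\in E\mid 2^i\le\tau(y)<2^{i+1}\},\qquad i=0,\dots,n,$$

partition $E$. A solution belongs to $E_i$ exactly when its path avoids the nodes deleted in Step 2 and visits a marked node. The second component of a node in Step 3 records whether a marked node has been visited. So Step 3 is executed exactly when $E_i\ne\emptyset$, and its diagram $D$ has $S(D)=E_i$. With Lemma 1, this proves the covering property and the bound on $|\mathcal D|$.

Each node that survives Step 2 contributes at least $2^{i/2}$ to the sum (2.5) of its layer. There are $n+1$ layers and each node is doubled, so

$$|D|\le2(n+1)\,2^{(n-i)/2}. \tag{2.7}$$

Every member of $E_i$ passes through a marked node. Hence, again by (2.5),

$$|S(D)|\le\sum_{v\text{ marked}}\nu(v)\le2^{(i+1)/2}\sum_{v\text{ marked}}\sqrt{\nu(v)}\le(n+1)\,2^{(n+i+1)/2}. \tag{2.8}$$

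The product of (2.7) and (2.8) is $2\sqrt2\,(n+1)^22^n$, and (2.6) follows. Steps 2 and 3 need a constant number of sweeps over a graph with $O(n2^{n/2})$ nodes and arcs, so Lemma 2 gives the running time. ||

## 3. Optimal Solutions from Pairs of Diagrams

For fixed $x$, the objective is affine in $y$:

$$\phi(x,y)=c\cdot x+\sum_{j=1}^n u_j(x)\,y_j,\qquad u_j(x)=d_j+\sum_{i=1}^m c_{ij}x_i. \tag{3.1}$$

Let $D'$ be a diagram on the $y$-variables. Give length $u_j(x)$ to each arc labelled $1$ that enters layer $j$, and length $0$ to each arc labelled $0$. A longest source-sink path then maximizes $\phi(x,\cdot)$ over $S(D')$. The same holds with $x$ and $y$ interchanged.

The mountain climbing procedure of [11] alternates between subproblems of these two types. Here we choose one type for each pair of diagrams. Let $D$ be a diagram on the $x$-variables.

**Procedure LO$(D,D')$** (List and Optimize)

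Step 0. Count the source-sink paths of both diagrams, and put
$$T_1=|S(D)|\cdot|D'|,\qquad T_2=|S(D')|\cdot|D|.$$

Step 1. If $T_1\le T_2$, list the vectors $x\in S(D)$ one at a time, and for each maximize $\phi(x,\cdot)$ over $S(D')$ by a longest path computation.

Step 2. If $T_1>T_2$, list the vectors $y\in S(D')$ one at a time, and for each maximize $\phi(\cdot,y)$ over $S(D)$ in the same way.

Step 3. Return the best pair found.

**Lemma 5.** LO$(D,D')$ maximizes $\phi$ over $S(D)\times S(D')$ with

$$O\Big(|D|+|D'|+mn\sqrt{|D|\,|S(D)|}\;\sqrt{|D'|\,|S(D')|}\Big) \tag{3.2}$$

arithmetic operations, in space $O^*(|D|+|D'|)$.

Proof: Either of Steps 1 and 2 maximizes over the whole product set. Step 0 takes $O(|D|+|D'|)$ operations.

Every node of $D$ lies on a source-sink path, so depth-first search lists $S(D)$ with $O(m)$ operations per vector and without storing the list. For each vector, the coefficients in (3.1) take $O(mn)$ operations and the longest path takes $O(|D'|)$. Thus Step 1 costs $O(mnT_1)$. Similarly Step 2 costs $O(mnT_2)$. Only the step with the smaller $T_i$ is executed, and

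$$\min\{T_1,T_2\}\le\sqrt{T_1T_2}=\sqrt{|D|\,|S(D)|}\;\sqrt{|D'|\,|S(D')|}. \qquad ||$$

The complete algorithm joins the two procedures.

**Diagram Algorithm DBK$(X_0,Y_0)$**

Step 0. Let $\mathcal D=\mathrm{DC}(X_0)$ and $\mathcal D'=\mathrm{DC}(Y_0)$.

Step 1. Execute LO$(D,D')$ for every $D\in\mathcal D$ and $D'\in\mathcal D'$.

Step 2. Return the best of the pairs obtained.

**Theorem 6.** For every instance of BK with $1\le m\le n$, DBK$(X_0,Y_0)$ finds an optimal solution deterministically in time $O^*(2^{(m+n)/2})$ and space $O^*(2^{n/2})$.

Proof: By Theorem 4, the union of the sets $S(D)\times S(D')$ is exactly $X_0\times Y_0$. By Lemma 5, the returned pair is therefore feasible and optimal.

Step 0 takes time and space $O^*(2^{n/2})$, and the number of pairs in Step 1 is polynomial in $L$. For each pair, (2.6) gives $|D|+|D'|=O(n2^{n/2})$ and

$$\sqrt{|D|\,|S(D)|}\;\sqrt{|D'|\,|S(D')|}\le3(m+1)(n+1)\,2^{(m+n)/2}.$$

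Substitute this in (3.2). All partial sums, path counts and path lengths have a number of bits polynomial in $L$, so each arithmetic operation takes polynomial time. ||

We add three remarks. First, when $m=n$ the whole problem is solved within a polynomial factor of the time needed merely to list $\{0,1\}^m$, although fixing $x$ leaves a general knapsack problem.

Second, it matters that Theorem 4 counts only those partial sums which the solutions in question actually use. For the weights $1,1,3,3,9,9,\dots$, there are $3^{n/2}$ subset sums, and one of them is attained $2^{n/2}$ times. A product bound $O^*(2^n)$ is therefore false if the size of the diagram is replaced by the number of all subset sums, the quantity studied in [2, 6, 16].

Third, the diagrams and the choice between Steps 1 and 2 of LO depend only on the constraints. To obtain the optimal value, the algorithm applies nothing but addition and maximum to the profits. The next section shows that no method of this kind has a smaller exponent.

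## 4. A Matching Lower Bound for Pure Dynamic Programming Algorithms

**Definition.** Fix the two constraints of BK. A *pure dynamic program* is a finite sequence of gates. An input gate holds one of the profits $c_i,d_j,c_{ij}$ or a real constant. Every other gate is the sum or the maximum of two earlier gates, its predecessors. The program *solves* BK if its last gate equals the optimal value for all nonnegative integer profits. The sequence may depend on the constraints in any way. ||

These are the tropical circuits of [7, 8]. By the last remark of Section 3, DBK yields such a program with $O^*(2^{(m+n)/2})$ gates.

We follow the scheme of Jerrum and Snir [7], surveyed by Jukna [8]: pass to a face, and cover its vectors by sumsets attached to the gates. Bounds in this model for graph problems of given width are proved in [10, 12]. For ordinary knapsack, a bound $\Omega(2^{n/2}/\sqrt n)$ is known in a different model, that of prioritized backtracking [1].

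Throughout this section, $\beta$ is an integer with $0\le\beta\le(n-m)/2$, and $r=\lceil\sqrt{2n}\,\rceil$.

**Lemma 7.** There are positive integers $b_1,\dots,b_n$ and an integer $b_0$ with $0\le b_0\le(n+1)^22^{\beta+r}$ such that $Y=\{y\in\{0,1\}^n\mid b\cdot y=b_0\}$ has the following properties.

(i) $|Y|\ge2^{n-\beta-r}/(n+1)^2$.

(ii) All members of $Y$ have the same number of ones.

(iii) Let $\beta\le k\le n$. If the members of $Y'\subseteq Y$ agree outside a set of at most $k$ coordinates, then $|Y'|\le2^{k-\beta+r}$.

Proof: Let $M=2^{\beta+r}$, and choose $\alpha_1,\dots,\alpha_n$ independently and uniformly from $\{1,\dots,M\}$. Consider a set $V$ of $\beta$ coordinates and affinely independent 0-1 vectors $y^0,\dots,y^r$ supported in $V$. The $r$ equations $\alpha\cdot(y^i-y^0)=0$, $i=1,\dots,r$, are linearly independent, so they determine some $r$ of the $\alpha_j$ from the others. They hold simultaneously with probability at most $M^{-r}$. The probability that this happens for some choice of $V,y^0,\dots,y^r$ is at most

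$$2^n\,2^{\beta(r+1)}M^{-r}=2^{n+\beta-r^2}<1 .$$

Fix $\alpha$ for which it never happens. Then a set of 0-1 vectors that agree outside $\beta$ coordinates and have the same value of $\alpha\cdot y$ has affine dimension less than $r$. Projection onto some set of fewer than $r$ coordinates is injective on its affine hull, so the set has at most $2^r$ members.

Put $H=nM+1$ and $b_j=H+\alpha_j$. Since $0\le\alpha\cdot y<H$, the value $b\cdot y$ determines both the number of ones of $y$ and $\alpha\cdot y$. This value is a nonnegative integer less than $(n+1)H\le(n+1)^2M$. Let $b_0$ be a most frequent value. This gives (i), (ii), the bound on $b_0$, and (iii) for $k=\beta$. For larger $k$, split $Y'$ according to the values of $k-\beta$ of the $k$ coordinates. ||

We study BK under the constraints

$$\sum_{i=1}^m x_i\le\lceil m/2\rceil,\qquad b\cdot y\le b_0, \tag{4.1}$$

with $b,b_0$ from Lemma 7. Let $X$ be the set of $x\in\{0,1\}^m$ with exactly $\lceil m/2\rceil$ ones. Write

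$$v(x,y)=(x,y,z)\in\{0,1\}^{m+n+mn},\qquad z_{ij}=x_iy_j,$$

so that $\phi(x,y)$ is the inner product of $v(x,y)$ with the vector of all profits. Put

$$A_0=\{v(x,y)\mid x\in X_0,\ y\in Y_0\},\qquad A=\{v(x,y)\mid x\in X,\ y\in Y\}.$$

Since $|X|\ge2^m/(m+1)$ and $m\le n$,

$$|A|\ge2^{m+n-\beta-r}/(n+1)^3. \tag{4.2}$$

For sets of vectors, $P+Q$ denotes $\{p+q\mid p\in P,\ q\in Q\}$.

**Lemma 8.** Suppose a pure dynamic program solves BK under (4.1). Then each gate $g$ can be assigned a nonempty finite set $P(g)$ of integer vectors so that:

(i) $P(g)$ has one element if $g$ is an input gate;

(ii) $P(g)=P(g_1)+P(g_2)$ if $g=g_1+g_2$;

(iii) if $g$ is a maximum gate, then $P(g)$ is the union of the sets $P(h)$ over one or both of its predecessors $h$, which we call *active*;

(iv) $P(g)=A$ for the last gate.

Proof: First define sets $B(g)$. A profit gate receives the corresponding unit vector, and a constant gate receives the zero vector. Take the sum of the two sets at a sum gate and their union at a maximum gate. By induction, the value of $g$ at a profit vector $u$ is $\max_{v\in B(g)}(u\cdot v+\kappa_{g,v})$, where the constants $\kappa_{g,v}$ do not depend on $u$.

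Let $B$ be the set of the last gate. Replace $u$ by $\lambda u$, divide by $\lambda$, and let the integer $\lambda$ tend to infinity. This gives

$$\max_{v\in B}u\cdot v=\max_{v\in A_0}u\cdot v\qquad\text{for all integer }u\ge0. \tag{4.3}$$

Define a vector $\pi$ with positive integer entries by

$$\pi\cdot(x,y,z)=(mn+1)\Big(\sum_i x_i+b\cdot y\Big)+\sum_{i,j}z_{ij}.$$

By Lemma 7(ii), this function is constant on $A$. It is smaller on $A_0\setminus A$, because there one of the constraints (4.1) is slack, while $0\le\sum z_{ij}\le mn$. So $A$ is its set of maximizers in $A_0$.

Let $P(g)$ be the set of maximizers of $\pi\cdot v$ in $B(g)$. Properties (i) and (ii) are immediate. Property (iii) holds if a predecessor is declared active when its set attains the maximum over $B(g)$.

It remains to prove (iv). Let $P$ be the set of the last gate, and let $u$ be any integer vector. For all large integers $\lambda$ we have $\lambda\pi+u\ge0$, and (4.3) applied to this vector reads

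$$\lambda\max_{v\in B}\pi\cdot v+\max_{v\in P}u\cdot v=\lambda\max_{v\in A_0}\pi\cdot v+\max_{v\in A}u\cdot v .$$

The coefficients of $\lambda$ agree by (4.3). Hence $\max_Pu\cdot v=\max_Au\cdot v$ for every integer $u$, and $P$ and $A$ have the same convex hull. Since $A$ consists of 0-1 vectors, the only integer points of this hull are the members of $A$, and all of them are vertices. Therefore $P=A$. ||

Say that a set of vectors *moves* a coordinate if that coordinate is not constant on the set. The products $x_iy_j$ enter through the following lemma.

**Lemma 9.** Let $P$ and $Q$ be nonempty sets of integer vectors with $P+Q\subseteq A$. Then no coordinate is moved by both. Moreover, if one of them moves an $x$-coordinate, the other moves no $y$-coordinate.

Proof: A coordinate moved by both would take two values on $P+Q$ that differ by at least $2$, which is impossible in $A$.

Suppose that $p,p'\in P$ differ in $x_i$ and that $q,q'\in Q$ differ in $y_j$. The identity $z_{ij}=x_iy_j$ holds at $p+q$, $p+q'$, $p'+q$ and $p'+q'$. Add these four identities with signs $+,-,-,+$. The left sides cancel, and we obtain

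$$0=\big(x_i(p)-x_i(p')\big)\big(y_j(q)-y_j(q')\big)+\big(x_i(q)-x_i(q')\big)\big(y_j(p)-y_j(p')\big).$$

The first product is nonzero. The second is zero, because $Q$ does not move $x_i$. This is a contradiction. The roles of $P$ and $Q$ can be interchanged. ||

**Theorem 10.** Let $1\le m\le n$, let $\beta$ be an integer with $0\le\beta\le(n-m)/2$, and let $r=\lceil\sqrt{2n}\,\rceil$. Every pure dynamic program that solves BK under (4.1) has at least

$$\frac{2^{m+\beta-4r}}{(n+1)^3}$$

gates. For $\beta=\lfloor(n-m)/2\rfloor$ this is $2^{(m+n)/2-O(\sqrt n)}$.

Proof: Take the sets of Lemma 8, and disregard the inactive predecessors of maximum gates. Let $Q(g)$ be the set of integer vectors $q$ with $P(g)+q\subseteq A$. By Lemma 8,

$$\begin{aligned}Q(g)&\subseteq Q(h)&&\text{if $h$ is a predecessor of a maximum gate } g,\\ Q(g)+P(g_2)&\subseteq Q(g_1)&&\text{if } g=g_1+g_2 \text{ or } g=g_2+g_1.\end{aligned} \tag{4.4}$$

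Call $g$ *large* if $P(g)$ moves an $x$-coordinate or moves more than $\beta$ of the $y$-coordinates. Call it *small* otherwise. Input gates are small. In the next two estimates we use that a member of $A$ is determined by its $x$- and $y$-coordinates.

Let $g$ be small and $q\in Q(g)$. On $P(g)+q\subseteq A$, the vector $x$ is fixed and $y$ varies in at most $\beta$ coordinates. By Lemma 7(iii),

$$|P(g)|\le2^r\qquad\text{if $g$ is small and }Q(g)\ne\emptyset. \tag{4.5}$$

Let $g$ be large with $Q(g)\neq\emptyset$, and consider $p+Q(g)\subseteq A$ for some $p\in P(g)$. If $P(g)$ moves an $x$-coordinate, then $y$ is fixed on this set by Lemma 9, so $|Q(g)|\le2^m\le2^{n-2\beta}$. Otherwise $P(g)$ moves more than $\beta$ of the $y$-coordinates. Then, by Lemma 9, $x$ is fixed on $p+Q(g)$ and $y$ varies in at most $n-\beta$ coordinates, so Lemma 7(iii) applies with $k=n-\beta$. In all cases,

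$$|Q(g)|\le2^{n-2\beta+r}\qquad\text{if $g$ is large}. \tag{4.6}$$

For a large gate $g$, define $R(g)\subseteq P(g)$ as follows. If $g$ is a maximum gate, $R(g)$ is the union of $P(h)$ over its small predecessors $h$. If $g$ is a sum gate, $R(g)=P(g)$ when both predecessors are small, and $R(g)=\emptyset$ otherwise.

If $Q(g)\ne\emptyset$, then by (4.4) the same is true of the predecessors of $g$, and (4.5) gives $|R(g)|\le\max\{2^{r+1},2^{2r}\}=2^{2r}$. Together with (4.6), every large gate satisfies

$$|R(g)+Q(g)|\le2^{n-2\beta+3r}. \tag{4.7}$$

Suppose that the last gate is large. We claim that the sets in (4.7) cover $A$. Given $v\in A$, we maintain a large gate $g$ and a representation $v=p+q$ with $p\in P(g)$ and $q\in Q(g)$. Start at the last gate with $p=v$ and $q=0$. As long as $p\notin R(g)$, proceed as follows.

- If $g$ is a maximum gate, then $p\in P(h)$ for a large predecessor $h$. Move to $h$ and keep $p$ and $q$.
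- If $g$ is a sum gate, it has a large predecessor $g_1$. Let $g_2$ be the other one, and write $p=p_1+p_2$ with $p_i\in P(g_i)$. Move to $g_1$ with the representation $v=p_1+(p_2+q)$.

Both moves preserve the invariant by (4.4). Each leads to an earlier gate, so the process stops with $p\in R(g)$. This proves the claim.

Hence a program with $\Gamma$ gates satisfies $|A|\le\Gamma\,2^{n-2\beta+3r}$. If the last gate is small, the same inequality holds, because then $|A|\le2^r$ by (4.5). Comparison with (4.2) proves the theorem. ||

For every admissible $\beta$, listing $x$ and applying the usual knapsack recursion over the capacities $0,\dots,b_0$ solves (4.1) with $2^{m+\beta+O(\sqrt n)}$ gates. Theorem 10 is thus tight up to a factor $2^{O(\sqrt n)}$ throughout its range. It concerns pure dynamic programs only. Whether algorithms of other kinds can solve every instance of BK in time $O^*(2^{(1/2-\varepsilon)(m+n)})$, for a fixed $\varepsilon>0$, is left open.

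## Appendix

### A-1. Bilinear 0-1 Programs with Several Constraints

For a linear objective and equality constraints, an $O^*(2^{n/2})$ algorithm was given by Ueno [18]. The same square root saving holds for bilinear objectives when the constraints on $x$ and $y$ are separate.

**Theorem 11.** Let $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$ be subject to any number of linear equations and to $K$ linear inequalities, with integer coefficients of either sign. Suppose that no constraint involves both $x$ and $y$. Then one can maximize $\phi$, or detect infeasibility, deterministically in time $2^{(m+n)/2}L^{O(K+1)}$.

Proof: Write each inequality with the sign $\le$, and temporarily complement the variables that have negative coefficients in it. If its right side is then negative, the problem is infeasible. Otherwise apply Lemma 1, whose proof allows zero weights, and undo the complementation. The solution set of the inequality becomes a union of the solution sets of $O(L^2)$ equations.

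Choose one such equation for each inequality in all possible ways, and adjoin the given equations. This expresses the feasible set of each side as a union of the solution sets of $L^{O(K)}$ systems of equations. Lemmas 2 and 3 and the proof of Theorem 4 remain valid when $w_j$, $s$ and $t$ are integer vectors, sorted lexicographically. Each feasible set is therefore covered by $L^{O(K+1)}$ diagrams satisfying (2.6) for its number of variables. If either family is empty, the problem is infeasible. Otherwise apply Lemma 5 to all pairs. ||

### A-2. Formulation of Bilinear Knapsack Problems as Linear Programs

Konno [11] linearizes BK as an integer program with $mn$ additional 0-1 variables. The standard passage from dynamic programs to flows [14] turns DBK into a much larger formulation that needs no integrality conditions.

**Theorem 12.** The convex hull of $\{v(x,y)\mid x\in X_0,\ y\in Y_0\}$ is a linear image of the polytope of unit flows in an acyclic network with $O^*(2^{(m+n)/2})$ nodes and arcs.

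Proof: DBK covers $X_0\times Y_0$ by subsets of the forms $\{x\}\times S(D')$ and $S(D)\times\{y\}$. Take a separate copy of the relevant diagram for each subset. By the proof of Theorem 6, the copies have $O^*(2^{(m+n)/2})$ nodes in all. Join a new source to the source of every copy, and the sink of every copy to a new sink.

We assign a vector to each arc. For a subset $\{x\}\times S(D')$, the arc entering the copy receives $v(x,0)$. Each arc labelled $1$ that enters layer $j$ receives $v(x,e^j)-v(x,0)$, where $e^j$ is the $j$-th unit vector. All other arcs receive zero. Subsets $S(D)\times\{y\}$ are treated symmetrically.

Since $v(x,y)$ is affine in each argument separately, the vectors on a source-sink path add up to $v(x,y)$ for the feasible pair that the path represents. Every feasible pair is represented. The unit flows of an acyclic network are exactly the convex combinations of its source-sink paths, and the theorem follows. ||

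---

**KEY WORDS**

bilinear knapsack problem, exact exponential algorithm, decision diagram, pure dynamic programming, lower bound

**ABSTRACT**

We solve the 0-1 bilinear knapsack problem with $m+n$ variables, $m\le n$, and integer data of arbitrary size deterministically in time $O^*(2^{(m+n)/2})$ and space $O^*(2^{n/2})$. Enumerating one side and calling a knapsack algorithm takes time $O^*(2^{m+n/2})$, or $O^*(2^{m+0.49n})$ with a recent randomized algorithm. We improve the first bound by a factor $2^{m/2}$, and the second whenever $m>n/50$. The main tool is a cover of any knapsack set on $n$ variables by polynomially many decision diagrams, in each of which the number of nodes times the number of solutions is $O(n^22^n)$. We also prove that pure $(\max,+)$ dynamic programs need $2^{(m+n)/2-O(\sqrt n)}$ operations in the worst case, so the exponent is optimal within that class.
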